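# Computationally-Optimal Strategies Are PSPACE-Complete, Even for Free Methods with Three Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how hard it is to control deliberation optimally. An agent runs independent, uninterruptible methods, at most $K$ times in all, and then executes the cheapest solution found. Einav and Fehling gave a pseudopolynomial-time algorithm for this problem and stated that it is NP-complete when methods consume a limited resource. They conjectured that it is NP-complete even when deliberation is free, provided that a method can have three outcomes. We prove that this last case is PSPACE-complete. The conjectured hardness therefore holds in a stronger form, and neither problem is in NP unless NP = PSPACE. We also show that an exactly optimal strategy can be run in polynomial space, with arbitrary deliberation costs and any number of resources consumed in fixed amounts.

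## 1 Introduction

This paper concerns an agent that can improve a solution by computing before it acts. Each of its methods returns a solution of random execution cost. The agent chooses methods one at a time, in view of the results so far, and finally executes the best solution it has. Einav and Fehling [5] call a feasible strategy *computationally-optimal* if it minimizes the expected sum of deliberation and execution costs.

Their dynamic program uses time and space that are exponential in the length of the input numbers. Their Theorem 5.3 states that the problem is NP-complete, and its hardness argument uses the resource limit to encode a knapsack. Their Conjecture 4.1 asserts NP-completeness with no deliberation cost and no resource, once a cost distribution may have three values.

We show that the correct class for this case is PSPACE. This is so although the agent has very little to remember. Its state consists of the number of steps left and the best cost so far. That cost takes polynomially many values and never increases, and every method is available in every state.

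Section 2 gives an example, and Section 3 states the problem and the main theorem. Section 4 proves hardness for free deliberation. Section 5 gives the polynomial-space algorithm, with costs and resources, and Section 6 removes the step limit. Section 7 discusses earlier work, and Section 8 lists the remaining questions.

## 2 Motivating Example

A designer holds a layout of cost 4 and has two randomized layout tools. The bold tool returns cost 0, 1 or 4 with probabilities $1/2,1/4,1/4$. The safe tool returns cost 0 or 1 with probabilities $1/4,3/4$.

With one run left, the safe tool is better: the expected final cost is $3/4$ against $5/4$. With two runs left, it is better to begin with the bold tool: $5/16$ against $6/16$.

One might expect that extra time always favors bolder tools. The best tool would then change only a few times as the deadline approaches, and a short list of switching times would replace the strategy table. We will see that this is true when each tool has a single useful outcome. With two useful outcomes and a chance of failure, the best tool can change at every step for exponentially many steps, and the pattern of changes can encode a polynomial-space computation.

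## 3 Problem Statement

There are methods $M_1,\dots,M_M$. A run of $M_i$ returns a solution whose execution cost $X_i$ is a random nonnegative integer. Its distribution is listed explicitly, with rational probabilities and at most $D$ values. Methods may be repeated, and all runs are independent.

A run of $M_i$ also incurs an independent deliberation cost with rational mean $d_i\ge0$, and consumes a fixed nonnegative integer vector $\rho_i$ of resources. A strategy may make at most $K$ runs, with total consumption at most $\bar r$. When it halts, it pays the *incumbent cost*: the least of the costs returned and a given alternative cost $Cost^{Alt}$.

As in [5], all numbers, including $K$, are written in binary. That paper also allows random consumption. Our lower bounds apply to that model as well, since they concern special cases of it.

**Definition 3.1** *Let $OPT$ be the least expected total cost of a strategy. The* value problem *asks whether $OPT\le\mathcal C$ for a given rational $\mathcal C$. The* choice problem *asks whether some optimal strategy begins with a given method.*

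**Definition 3.2** *An instance is* free *if $d_i=0$ and $\rho_i=0$ for all $i$.*

**Theorem 3.1** *The value and choice problems are PSPACE-complete under polynomial-time many-one reductions. Both remain PSPACE-complete for free instances with $D=3$.*

The two halves of this statement are Theorems 4.2 and 5.1.

## 4 K-bound Strategies with Free Deliberation

In a free instance, let $C^k(c)$ be the optimal expected cost with $k$ steps left and incumbent cost $c$. The recursion of [5] is

$$C^0(c)=c,\qquad C^{k+1}(c)=\min_i E\,C^k(\min(c,X_i)).\tag{1}$$

Each $C^k$ is nondecreasing, so halting early never helps. The *gain* of $M_i$ is

$$G_i^k(c)=\sum_{x<c}\Pr(X_i=x)\,\bigl(C^k(c)-C^k(x)\bigr).$$

With $k+1$ steps left, the optimal methods are those of largest gain.

### 4.1 Methods with a Single Useful Outcome

We begin with the case in which the expectation of Section 2 is correct.

**Theorem 4.1** *Suppose that each method of a free instance has at most one value below $Cost^{Alt}$. For each $c\le Cost^{Alt}$, an optimal method can be chosen so that it changes at most $M-1$ times as $k$ grows.*

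**Proof:** Consider only the methods that have a value $a_i<c$, since the others have zero gain. Number them so that $a_1\le a_2\le\cdots$. By (1), $C^{k+1}=\psi_k\circ C^k$, where

$$\psi_k(z)=\min_i E\min(z,C^k(X_i))$$

is concave and nondecreasing.

Let $i<j$ and $G_i^k(c)\ge G_j^k(c)$. If $G_j^k(c)=0$, then $G_j^{k+1}(c)=0$. Otherwise, passing to $k+1$ multiplies the two gains by the slopes of the chords of $\psi_k$ over $[C^k(a_i),C^k(c)]$ and $[C^k(a_j),C^k(c)]$. By concavity the first slope is at least the second. In both cases $G_i^{k+1}(c)\ge G_j^{k+1}(c)$. Hence the least optimal index never increases with $k$. ∎

The rest of this section allows a second useful outcome. We convert a quantified Boolean formula into a program on sequences, the program into a network, and the network into methods.

### 4.2 Evaluating a Formula by Running Sums

A *sequence* is a map from $\{0,1,2,\dots\}$ to the rationals. Define

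$$(Sf)(k)=\sum_{j<k}f(j),\qquad(\tau f)(k)=f(k+1),\qquad\Delta f=\tau f-f.$$

Then $\Delta Sf=f$, and Newton's formula gives

$$f(k)=\sum_{m<T}(\Delta^mf)(0)\binom km+(S^T\Delta^Tf)(k).\tag{2}$$

**Definition 4.1** *A* program *of length $s$ starts with $f_0\equiv1$. Its step $i$, for $1\le i\le s$, lists four rational linear combinations $l_{i1},\dots,l_{i4}$ of the sequences $f_j$ and $Sf_j$ with $j<i$. The step defines a sequence $f_i$ and an* offset *$\beta_i$ by*

$$\beta_i+f_i=\min(l_{i1},l_{i2}),\qquad\beta_i-f_i=\min(l_{i3},l_{i4}).$$

We use three kinds of step.

- *Linear.* The list $(l,l,-l,-l)$ gives $f_i=l$ and $\beta_i=0$.
- *Conjunction.* The list $(g,h,0,1-g-h)$ gives $f_i=gh$ and $\beta_i=0$ wherever $g,h\in\{0,1\}$.
- *Threshold.* For an integer $a$, the list $(2g,2a,2g,2a-2)$ gives $f_i=[g\ge a]$ and $\beta_i=\min(g,a)+\min(g,a-1)$ wherever $g$ is an integer.

Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. Negation is linear, so all Boolean operations are available with offset zero.

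**Lemma 4.1** *Given a quantified Boolean formula $\Phi=Q_nx_n\cdots Q_1x_1\,\varphi$, one can construct in polynomial time a program with the following properties on $0\le k<4^n$.*

*(a) $f_s(k)=1$ if $\Phi$ is true and $k=4^n/2$. Otherwise $f_s(k)=0$.*

*(b) Each offset is either zero or, for a known positive integer $a$, equal to*

$$\min(k\bmod2a,\,a)+\min(k\bmod2a,\,a-1).$$

**Proof:** We first extract the bits of $k$. Put $g_{2n}=Sf_0$, so that $g_{2n}(k)=k$. For $j=2n-1,\dots,0$ put

$$b_j=[g_{j+1}\ge2^j],\qquad g_j=g_{j+1}-2^jb_j.$$

Then $g_j(k)=k\bmod2^j$, and $b_j(k)$ is bit $j$ of $k$. These are the only threshold steps. All later conjunctions have 0/1 arguments, so (b) will hold.

Let $t_i=b_{2i-2}+2b_{2i-1}$ be the $i$th base-4 digit of $k$, and read $x_i$ as $t_i\bmod2$. An *$i$-block* is an interval of $4^i$ integers that starts at a multiple of $4^i$. The formula $\varphi_i=Q_ix_i\cdots Q_1x_1\,\varphi$ depends only on $x_{i+1},\dots,x_n$, so it is constant on each $i$-block.

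We construct sequences $y_i$ that equal $\varphi_i$ at one marked point of each $i$-block and vanish elsewhere. The sequence $y_0=\varphi$ is a Boolean function of the bits. Given $y_{i-1}$, put

$$z_e=S\bigl(y_{i-1}\cdot[t_i=e]\bigr)-S\bigl(y_{i-1}\cdot[t_i=e+2]\bigr),\qquad e=0,1.$$

Number the quarters of an $i$-block from 0 to 3. The formula $\varphi_{i-1}$ has the same value on quarters $e$ and $e+2$. Thus $z_e$ adds this value in quarter $e$ and subtracts it in quarter $e+2$. It is therefore 0/1-valued and is zero at the start of every $i$-block. At the first point of quarter 2 it equals $\varphi_{i-1}$ with $x_i=e$.

Mark that point. It is recognized by $t_i=2$ and $t_1=\cdots=t_{i-1}=0$. Let $y_i$ be the conjunction of this condition with $z_0\vee z_1$ if $Q_i=\exists$, and with $z_0\wedge z_1$ if $Q_i=\forall$. Ending the program with $y_n$ gives (a). ∎

### 4.3 From Programs to Networks

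Recursion (1) has nonnegative coefficients, and in our instances information will pass between states only by accumulating over time. The following model has both restrictions.

**Definition 4.2** *A* network *has nodes in layers $1,\dots,L$, with a single output node $o$ in layer $L$. Node $v$ carries the sequence $Y_v=\min(Y_v^0,Y_v^1)$. Each of its two* branches *$Y_v^0,Y_v^1$ is specified in the form*

$$p+S^2(aY_u+a'Y_{u'}).$$

*Here $p$ is a rational polynomial with all coefficients listed, $a,a'\ge0$ are rational, and $u,u'$ lie in the preceding layer. In layer 1 only the polynomial is present.*

We undo the forced summations by keeping shifted copies of every sequence. We avoid subtraction by adding a background sequence.

**Lemma 4.2** *Given a program of length $s$, one can construct in polynomial time a network whose output branches are*

$$Y_o^0=H,\qquad Y_o^1=H+1-2f_s.$$

*The construction also expresses $H$ as a rational linear combination of sequences $S^m\tau^r\beta_i$ with $0\le m,r\le R$, where $R$ is bounded by a polynomial in $s$.*

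**Proof:** Write $T=2t$ and $R=(s+1)T$, and choose the least $t\ge1$ with $2^t\ge2(s+1)(R+1)$. Both $R$ and $2^t$ are polynomially bounded in $s$.

With $t$ additional layers we can create a node each of whose branches is any polynomial plus $S^T$ of any nonnegative combination of at most $2^t$ nodes in the current layer. To do so, add up the terms of each branch in a binary tree. Every new node other than the root has two equal branches with zero polynomials.

We proceed in stages $i=0,\dots,s$, and put $R_i=(s+1-i)T$. After stage $i$, the last layer will consist of two nodes for each pair $w=(j,r)$ with $0\le j\le i$ and $0\le r\le R_i$. They carry

$$H_w+F_w\quad\text{and}\quad H_w-F_w,\qquad\text{where }F_w=\tau^rf_j.$$

Each $H_w$ will be a known combination of sequences $S^m\tau^{r'}\beta_{j'}$ with $m\le iT$ and $r'\le R$. There are at most $2^t$ such nodes. Stage 0 is a layer of constants $\pm1$, with $H_w=0$.

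Suppose stage $i$ is complete. Call $g$ *admissible* if $g=\tau^rl$, where $r\le R_i-T$ and $l$ is a linear combination of the $f_j$ and $Sf_j$ with $j\le i$. Since $\Delta Sf_j=f_j$, we can write $\Delta^Tg=\sum_w\alpha_wF_w$.

Given a list of admissible sequences, choose $\Lambda$ at least as large as all their coefficients $|\alpha_w|$, and put $H'=\Lambda S^T\sum_wH_w$. By (2), each $g$ in the list satisfies

$$H'+g=p+S^T\sum_w\left(\frac{\Lambda+\alpha_w}2(H_w+F_w)+\frac{\Lambda-\alpha_w}2(H_w-F_w)\right),$$

where $p$ is a polynomial determined by $g(0),\dots,g(T-1)$. The weights are nonnegative. So for any $g,g'$ in the list we can create a node with branches $H'+g$ and $H'+g'$.

If $i<s$, do this for every $r\le R_{i+1}$ to create $H'\pm\tau^rf_j$ for $j\le i$, together with

$$H'+\tau^r\min(l_{i+1,1},l_{i+1,2}),\qquad H'+\tau^r\min(l_{i+1,3},l_{i+1,4}).$$

These last two sequences equal $(H'+\tau^r\beta_{i+1})\pm\tau^rf_{i+1}$, so stage $i+1$ is complete. If $i=s$, create the output node from the admissible sequences $0$ and $1-2f_s$, and let $H=H'$.

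The network has polynomially many nodes. Its polynomials are found by evaluating the program at arguments up to $R$. Each step of that evaluation, and each update of the coefficients of the $H_w$, adds only polynomially many bits. ∎

### 4.4 From Networks to Methods

Two difficulties remain. Every method is available in every state, so we must make each state prefer the methods intended for it. Also, the simulated sequences will be tiny compared with the overall decline of the values $C^k$. That decline must cancel, to high order, whenever two intended methods are compared.

**Lemma 4.3** *Given a network and an integer $K\ge1$ in binary, one can construct in polynomial time a free instance with $D\le3$, two of its methods $M^0,M^1$, and rationals $\theta$ and $\lambda>0$ such that:*

*(a) $\bigl|C^K(Cost^{Alt})-\theta-\lambda\,(SY_o)(K)\bigr|<\lambda/4$.*

*(b) If $k<K$ and $Y_o^b(k)\le Y_o^{1-b}(k)-1$, then $M^b$ is the only optimal method at incumbent cost $Cost^{Alt}$ with $k+1$ steps left.*

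**Proof:** Let $P_v$ be the sequence that $v$ would carry if every node took branch 0. It is a polynomial, computable in polynomial time. Subtracting $P_v$ from both branches of every node $v$ gives a network in which branch 0 always has polynomial zero. This preserves the differences between branches and changes $(SY_o)(K)$ by a computable amount. We may therefore assume this form.

Put

$$I_0=\{-3,1\},\qquad I_1=\{-1,3\},\qquad\pi_{\pm3}=\tfrac14,\qquad\pi_{\pm1}=\tfrac34.$$

The weights $\pi_\xi$ define a distribution on each of $I_0$ and $I_1$. Both distributions have mean 0 and second moment 3. Index the four inputs of $v$ by $\xi$ and write

$$Y_v^0=S^2\sum_{\xi\in I_0}\pi_\xi a_{v\xi}Y_{u(v,\xi)},\qquad Y_v^1=p_v+S^2\sum_{\xi\in I_1}\pi_\xi a_{v\xi}Y_{u(v,\xi)},$$

with $a_{v\xi}\ge0$ and with the sums absent in layer 1. Let $\mu\ge0$ bound the degrees of the $p_v$, and write $p_v(k)=\sum_mp_{vm}\binom km$. With $\ell(v)$ the layer of $v$, define

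$$\gamma_v=\mu+3\ell(v),\qquad N=\mu+3L+1.$$

Let $\sigma$ be the total bit length of the network and $K$. We use a small parameter $\eta$, and put $\varepsilon=\eta^3$. **In this proof, $O(\cdot)$ hides a factor $2^{\mathrm{poly}(\sigma)}$ that is independent of $\eta$ and uniform over $0\le k\le K$.** In particular $K=O(1)$ and $Y_v(k)=O(1)$. Each induction below has polynomial length, and each of its steps multiplies the hidden factor by at most a fixed $2^{\mathrm{poly}(\sigma)}$. All requirements that $\eta$ be small are therefore met by $\eta=2^{-q(\sigma)}$ for a fixed polynomial $q$.

*Step 1: States and methods.* Number the nodes $v=1,\dots,W$, and put $J_v=N+2\ell(v)$. For each node create a *gate state* $v$ and four *chains* of states $(v,\xi,j)$, where $\xi\in I_0\cup I_1$ and $1\le j\le J_v$. Their *nominal costs* are

$$c_v^\circ=\Bigl(1+\frac v{W+1}\Bigr)2^{J_v},\qquad c^\circ_{(v,\xi,j)}=c_v^\circ(1+\xi\eta)2^{-j}.$$

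For small $\eta$, these numbers are at distance at least $\eta$ from one another and from 2. The *bottom states* $(v,\xi,J_v)$ have nominal costs in $(1,2)$, and all the others have nominal costs above 2. Add a *ground state* with nominal and actual cost 0.

The actual costs $c_x=c_x^\circ+O(\varepsilon)$ will be fixed in Step 2. They have the same order as the nominal costs, and the largest is $c_o$. Set $Cost^{Alt}=c_o$.

Say that a method *leads to $x$ at rate $a$* if it returns $c_x$ with probability $\varepsilon a$. With its remaining probability it returns $c_o$, which improves nothing. Each method has one or more *owners*.

- The bottom states own the *ground method*, which leads to the ground state at rate 1.
- A state $x=(v,\xi,j)$ with $j<J_v$ owns a method that leads to $(v,\xi,j+1)$ at rate $c_x^\circ$. If $j=1$ and $\ell(v)>1$, this method also leads to the gate $u=u(v,\xi)$ at rate $\varepsilon a_{v\xi}/c_u^\circ$. Call this a *side link*.
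- A gate $v$ owns methods $M_v^0$ and $M_v^1$. Method $M_v^b$ leads to $(v,\xi,1)$ at rate $\pi_\xi c_v^\circ$ for each $\xi\in I_b$.

For small $\eta$ these are probability distributions with at most three values. Each method leads only to states cheaper than its owners. For a side link this follows from $c_u^\circ<2^{J_v-1}<c^\circ_{(v,\xi,1)}$. Let $M^b=M_o^b$.

*Step 2: Choosing the actual costs.* Consider the reference strategy in which each state uses its own method and each gate uses $M_v^0$. Define a matrix $A$ by

$$(Az)_x=\sum_y\mathrm{rate}(x\to y)\,(z_y-z_x),$$

using the rates of this strategy, with a zero row for the ground state. The matrix does not depend on the actual costs, and its norm is $O(1)$. The expected costs of the reference strategy with $k$ steps form the vector

$$U(k)=(I+\varepsilon A)^kc=\sum_m\binom km\varepsilon^mA^mc.\tag{3}$$

By comparison with a geometric series, the terms with $m\ge N$ total $O(\varepsilon^N)$, and those with $m>N$ total $O(\varepsilon^{N+1})$.

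For a vector $z$ put

$$\langle z\rangle_v^b=\sum_{\xi\in I_b}\pi_\xi z_{(v,\xi,1)},\qquad\delta_v(z)=\langle z\rangle_v^1-\langle z\rangle_v^0.$$

We will choose $c$ so that

$$\delta_v(A^mc)=\varepsilon^{\gamma_v-m}p_{vm}\qquad\text{for all }v\text{ and }0\le m<N.\tag{4}$$

The right sides are $O(\varepsilon)$, because $p_{vm}=0$ for $m>\mu$.

The left sides are also $O(\varepsilon)$ at $c=c^\circ$. To see this, let $A_0$ be defined like $A$ but without the side links. Then $A^m-A_0^m=O(\varepsilon)$ for $m<N$. The entry of $A_0^mc^\circ$ at $(v,\xi,1)$ is linear in the first $m+1$ costs of that chain and homogeneous of degree $m$ in its first $m$ rates. It thus equals $(1+\xi\eta)^{m+1}$ times a number that is $O(1)$ and independent of $\xi$. The distributions on $I_0$ and $I_1$ have equal moments of orders 0, 1 and 2. Hence $\delta_v(A_0^mc^\circ)=O(\eta^3)=O(\varepsilon)$.

Now put $c=c^\circ+e$, where $e$ is supported on the states $(v,3,m+1)$ with $0\le m<N$. Then (4) is a square linear system for $e$, with equations and unknowns indexed by the pairs $(v,m)$, and with right side $O(\varepsilon)$.

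Unknown $(v',m')$ occurs in equation $(v,m)$ only if its state can be reached from some $(v,\xi,1)$ in at most $m$ links. This requires either $\ell(v')<\ell(v)$, or $v'=v$ and $m'\le m$. So the system is triangular. Its diagonal entry at $(v,m)$ is $\pi_3$ times the product of the first $m$ rates along the chain $(v,3,\cdot)$, which is at least $1/4$.

The dimension is polynomial and the entries are $O(1)$. By Cramer's rule the solution satisfies $e=O(\varepsilon)$ and has polynomial bit length, and it can be computed exactly in polynomial time. Since $N\ge\gamma_v+1$, equations (3) and (4) give

$$\delta_v(U(k))=\varepsilon^{\gamma_v}\bigl(p_v(k)+O(\varepsilon)\bigr).\tag{5}$$

*Step 3: Each state prefers its own methods.* Write $C_x(k)=C^k(c_x)$. A run improves the incumbent with probability $O(\varepsilon)$, so $C_x(k)=c_x^\circ+O(\varepsilon)$ for $k\le K$. The gain of a method at $x$, divided by $\varepsilon$, is therefore within $O(\varepsilon)$ of its *nominal gain*

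$$\sum_y\mathrm{rate}(y)\max(c_x^\circ-c_y^\circ,0).$$

Here the sum runs over the method's targets, with any side link omitted.

Let $z=c_x^\circ>0$. The ground method has nominal gain $z$. Any other method has an owner of some nominal cost $a>2$. Its total rate is $a$, and the rate-weighted mean of the nominal costs of its targets is $a/2$. If $z$ is at least all these costs, its nominal gain is

$$a\Bigl(z-\frac a2\Bigr)=\frac{z^2}2-\frac{(z-a)^2}2.\tag{6}$$

Otherwise its nominal gain is $O(\eta)$, because its targets lie within $O(\eta)$ of one another.

If $z>2$, the methods owned by $x$ have nominal gain $z^2/2$. By (6) and the spacing of the nominal costs, every other method falls short by at least $\eta^2/2$. If $1<z<2$, the ground method leads by at least $z-z^2/2\ge\eta/2$. For small $\eta$ these margins exceed the errors, which are $O(\eta^3)$. Thus, at every state other than the ground state and for every $k\le K$, only methods owned by that state can be optimal.

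*Step 4: The optimal values simulate the network.* Put $Z_x(k)=C_x(k)-U_x(k)$, so that $Z_x(0)=0$. By Step 3, $Z$ vanishes at the ground state and at all chain states with $j\ge2$. We prove by induction on the layer that

$$Z_v(k)=\varepsilon^{\gamma_v+1}c_v^\circ\bigl((SY_v)(k)+O(\varepsilon)\bigr).\tag{7}$$

Let $x=(v,\xi,1)$. In layer 1 we have $Z_x=0$. In a later layer, with $u=u(v,\xi)$, Step 3 gives

$$Z_x(k+1)=(1-O(\varepsilon))Z_x(k)+\varepsilon^2\frac{a_{v\xi}}{c_u^\circ}Z_u(k).$$

A product of at most $K$ factors $1-O(\varepsilon)$ is $1-O(\varepsilon)$. Using (7) for $u$, and $\gamma_v=\gamma_u+3$, we obtain

$$Z_x(k)=\varepsilon^{\gamma_v}\bigl(a_{v\xi}(S^2Y_u)(k)+O(\varepsilon)\bigr).$$

Together with (5), this shows in every layer that

$$\langle C(k)\rangle_v^b-\langle U(k)\rangle_v^0=\varepsilon^{\gamma_v}\bigl(Y_v^b(k)+O(\varepsilon)\bigr),\qquad b=0,1.\tag{8}$$

At the gate, Step 3 gives

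$$Z_v(k+1)=(1-\varepsilon c_v^\circ)Z_v(k)+\varepsilon c_v^\circ\min_b\bigl(\langle C(k)\rangle_v^b-\langle U(k)\rangle_v^0\bigr),$$

and the optimal methods are those attaining this minimum. Substituting (8) and summing proves (7). For small $\eta$, equation (8) at $v=o$ also proves (b).

For (a), note that $\gamma_o+1=N$, and set

$$\theta=\sum_{m\le N}\binom Km\varepsilon^m(A^mc)_o,\qquad\lambda=\varepsilon^Nc_o^\circ.$$

By (3) and (7), the error in (a) is $O(\varepsilon^{N+1})$, which is less than $\lambda/4$ for small $\eta$. Finally, multiply all costs, $\theta$ and $\lambda$ by a common denominator of the costs, so that the costs become integers. ∎

### 4.5 Computational Complexity

**Theorem 4.2** *The value and choice problems are PSPACE-hard for free instances with $D=3$.*

**Proof:** Deciding whether a quantified Boolean formula $\Phi$ is true is PSPACE-complete [13]. Apply Lemmas 4.1, 4.2 and 4.3 in turn, with $K=4^n/2+1$. By first adding unused variables, we may assume that $n$ is large and at least the length of $\varphi$. Then $R$ is polynomial in $n$, and $R<4^n/2$.

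At $k=K-1$, the difference $Y_o^1-Y_o^0$ is $-1$ if $\Phi$ is true and $+1$ otherwise. By Lemma 4.3(b), an optimal strategy begins with $M^1$ exactly when $\Phi$ is true. This settles the choice problem.

For $k<K$ we have $Y_o=\min(H,H+1-2f_s)=H-f_s$. Hence

$$(SY_o)(K)=(SH)(K)-[\Phi\text{ is true}].$$

We claim that $(SH)(K)$ can be computed in polynomial time. It is a known combination of polynomially many terms

$$(S^m\tau^r\beta_i)(K)=\sum_{j=r}^{K-1+r}\binom{K-1+r-j}{m-1}\beta_i(j),\qquad1\le m\le R+1.$$

All arguments $j$ are below $4^n$, so Lemma 4.1(b) applies. For a nonzero offset, write $j=2aj'+j''$ with $0\le j''<2a$. The offset equals $2j''$ if $j''<a$, and $2a-1$ otherwise. The sum therefore splits into a bounded number of sums, each of a polynomial of degree at most $m$ in $(j',j'')$ over a rectangle of integer points. The usual formulas for sums of powers evaluate these in polynomial time, which proves the claim.

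Set

$$\mathcal C=\theta+\lambda\bigl((SH)(K)-\tfrac12\bigr).$$

By Lemma 4.3(a), $OPT<\mathcal C-\lambda/4$ if $\Phi$ is true, and $OPT>\mathcal C+\lambda/4$ if it is false. ∎

The construction also shows that Theorem 4.1 fails with a second useful outcome, and that computing a strategy in advance does not remove the difficulty.

**Corollary 4.1** *(a) There are free instances with $D=3$, of size polynomial in $n$, in which the unique optimal method at $Cost^{Alt}$ alternates over $4^n$ consecutive steps.*

*(b) Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, free instances with $D=3$ do not all admit polynomial-size circuits that map the incumbent cost and the number of steps left to an optimal method.*

**Proof:** For (a), end the program of Lemma 4.1 with the lowest bit $b_0$. Apply Lemmas 4.2 and 4.3 with $K=4^n$. Then $Y_o^1(k)-Y_o^0(k)=(-1)^k$ for $k<K$.

For (b), fix a language in PSPACE. The standard reduction to quantified formulas expresses membership of words of a given length by one polynomial-size formula $\varphi_i$, whose free variables $x_{i+1},\dots,x_n$ are the bits of the word. End the program with $y_i$, and again take $K=4^n$. From a word we can compute the marked point $k$ of a corresponding $i$-block. The optimal method at $Cost^{Alt}$ with $k+1$ steps left then decides membership. ∎

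## 5 K-bound Strategies with Deliberation Costs and Resources

We return to the general instances of Section 3. Their strategy tables have exponentially many entries, and a single entry can have exponentially many bits. We avoid storing them by reducing the computation for each incumbent cost to shortest paths.

### 5.1 Computing an Optimal Strategy

Let $\nu=(\nu_1,\dots,\nu_M)$ count the runs made of each method, and let $|\nu|=\sum_i\nu_i$. Call $\nu$ *feasible* if $|\nu|\le K$ and $\sum_i\nu_i\rho_i\le\bar r$. Let $\mathbf 1_i$ be the $i$th unit vector. The optimal expected remaining cost satisfies

$$F(c,\nu)=\min\Bigl\{c,\ \min_{i:\ \nu+\mathbf 1_i\text{ feasible}}\bigl(h_i(c,\nu)+q_i(c)F(c,\nu+\mathbf 1_i)\bigr)\Bigr\},\tag{9}$$

where

$$q_i(c)=\Pr(X_i\ge c),\qquad h_i(c,\nu)=d_i+\sum_{x<c}\Pr(X_i=x)F(x,\nu+\mathbf 1_i).$$

Note that $h_i(c,\nu)$ involves only incumbent costs below $c$.

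Fix $c$ and a feasible $\nu^0$. For $\nu\ge\nu^0$, put

$$w(\nu)=\prod_iq_i(c)^{\nu_i-\nu_i^0},\qquad\text{with }0^0=1.$$

Form an acyclic graph whose vertices are the feasible $\nu\ge\nu^0$ and a sink. The arc from $\nu$ to $\nu+\mathbf 1_i$ has length $w(\nu)h_i(c,\nu)$. The arc from $\nu$ to the sink has length $w(\nu)c$.

**Lemma 5.1** *The distance from $\nu^0$ to the sink is $F(c,\nu^0)$.*

**Proof:** Multiply (9) by $w(\nu)\ge0$ and use $w(\nu+\mathbf 1_i)=w(\nu)q_i(c)$. The numbers $w(\nu)F(c,\nu)$ then satisfy the shortest-path recursion of the graph. That recursion has a unique solution, and $w(\nu^0)=1$. ∎

### 5.2 Computational Complexity

**Theorem 5.1** *The value and choice problems are in PSPACE. An optimal decision at any $(c,\nu)$ can be found in polynomial space.*

**Proof:** Let $\sigma$ be the input length. We describe a Boolean circuit of size $2^{\mathrm{poly}(\sigma)}$ and polynomial depth that computes all the values $F(c,\nu)$.

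Let $\Gamma$ be a common denominator of the probabilities and the $d_i$. By (9), $\Gamma^{K-|\nu|}F(c,\nu)$ is an integer, and we use it to represent $F(c,\nu)$. The arc lengths in Lemma 5.1 become integers when multiplied by $\Gamma^{K-|\nu^0|}$, and these integers are obtained by additions and multiplications alone. All integers involved have $2^{\mathrm{poly}(\sigma)}$ bits. Addition, multiplication and comparison have uniform circuits of depth polylogarithmic in the number of bits, which here is polynomial in $\sigma$.

Process the at most $MD+1$ incumbent costs in increasing order. For a given $c$, treat all $\nu^0$ in parallel. Compute the arc lengths from the values at lower costs, using repeated squaring for the powers. Each graph has at most $(K+1)^M+1$ vertices, and its paths have at most $K+1$ arcs. Its distances are therefore found by $\lceil\log_2(K+1)\rceil$ squarings of the length matrix, with zero diagonal, in $(\min,+)$ arithmetic. Each squaring has polynomial depth if minima are taken in a balanced tree. The total depth is polynomial.

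Gates can be named by tuples of indices of polynomial length, and the wiring can be computed from these names in polynomial space. Depth-first evaluation of such a circuit stores only one path of gates, so it uses polynomial space [3].

One more comparison decides whether $F(Cost^{Alt},0)\le\mathcal C$. Comparing the terms of (9) identifies all optimal decisions. ∎

This completes the proof of Theorem 3.1.

## 6 Strategies Limited Only by Resources

The step limit can be replaced by the simplest resource constraint, and deliberation need not be free.

**Theorem 6.1** *Suppose that there is no step limit and every method consumes at least one unit of some resource. The value problem is PSPACE-complete. It remains so when $D=3$, there is one resource, and every run costs exactly 1 and consumes exactly one unit.*

**Proof:** The sum of the resource limits bounds the number of runs, so Theorem 5.1 gives membership.

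For hardness, take the instance of Theorem 4.2. Multiply its execution costs, $\mathcal C$ and $\lambda$ by an integer large enough that $\lambda>4K$. Give every method unit cost and unit consumption, and set $\bar r=K$. The feasible strategies are unchanged, and the deliberation costs raise $OPT$ by an amount between 0 and $K<\lambda/4$. The comparison with $\mathcal C$ therefore has the same answer. ∎

## 7 Related Work

The model and recursion (1) are due to Einav and Fehling [5], whose paper is the closest earlier work. Theorem 3.1 proves the hardness asserted in their Conjecture 4.1. It also shows that the membership in NP asserted there, and in their Theorem 5.3, would imply NP = PSPACE. We know of no earlier resolution of the conjecture.

Nishihara, Lopez-Paz and Bottou [9] consider the optimal strategy for a free instance under the name of the *optimal oracle* for extreme bandits. They note that the best distribution depends on the horizon, and they study regret. Weitzman [14] solves search with costs, but with no step or resource limit, by an index rule. Goel, Guha and Munagala [7], Fu, Li and Xu [6], and Segev and Singla [12] study the approximation of probing problems in which each random variable can be observed once. An adaptive strategy there must keep track of the set of variables already used. A free instance has no such state.

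For general Markov decision processes, Papadimitriou and Tsitsiklis [10] proved P-completeness for polynomial horizons. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [1] proved that choosing an optimal first action is EXPTIME-complete for binary horizons. Their reduction feeds the output of a program back into its input, using cycles and state-dependent transitions. By Theorem 5.1, their lower bound cannot hold in our model unless PSPACE = EXPTIME. Haase and Kiefer [8] proved PSPACE-completeness for meeting a budget with a given probability in an acyclic process. Their reduction stores information in an accumulated cost with exponentially many possible values, which a free instance also lacks.

Several of our ingredients are borrowed. Replacing subtraction by a common offset is used in [1], where it is credited to Allender et al. Clearing a register by repeating its computation, as in Lemma 4.1, follows Bennett [2]. Identity (6) is the one behind the quadratic scoring rule [4]. Theorem 4.1 uses the comparison of preferences under a concave transformation familiar from Pratt [11]. The simulation of circuit depth by space is Borodin's [3].

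## 8 Summary and Future Work

We have shown that finding computationally-optimal strategies is PSPACE-complete when methods consume fixed amounts of resources. Hardness needs neither deliberation costs nor resources: three outcomes per method and a step limit suffice.

The lower bound concerns exact optimization with $K$ in binary. For unary $K$, recursion (1) solves free instances in polynomial time. The relative gap in our reduction is exponentially small, so it does not rule out approximation schemes.

Two cases are not classified here. One is that of free instances with $D=2$, for which Theorem 4.1 gives only partial structural information. The other is that of random resource consumption, to which our lower bound applies but our upper bound does not.
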